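# Optimal Worst-Case Conversion Error in the Ozaki-II Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ozaki-II scheme converts two matrices to integer matrices, multiplies these exactly by the Chinese Remainder Theorem (CRT), and rescales the result. The known bounds on its conversion error decay as $\mathcal P^{-1/2}$, where $\mathcal P$ is the product of the moduli. We determine how far a different conversion can improve them. For real inputs of inner dimension $k$, we allow arbitrary diagonal rescaling and arbitrary integer matrices of inner dimension $dk\ge k$ whose product lies in the CRT range. The least worst-case error, relative to the Euclidean norms of the rows and columns, is

$$
(1+o(1))\,(1+d)\left(\frac{k}{\pi e\,\mathcal P}\right)^{d/(d+1)}
$$

when $k\to\infty$, $d$ is bounded, $\log\mathcal P=o(k)$, and $\mathcal P/k^{(d+3)/2}\to\infty$. In this regime, the best conversion for $d=1$ gains only about $1.05$ bits over rounding to nearest, whereas every fixed $d>1$ improves the exponent. We also prove a nonasymptotic lower bound and, for integer $d$, give an explicit conversion that is asymptotically within $2.1$ bits of the optimum.

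**Keywords:** error analysis, matrix multiplication, emulation, lower bound, lattice covering

## 1. Introduction

### 1.1. Introduction

Matrix engines for 8-bit integers (INT8) are now fast enough to serve as a basis for high-precision linear algebra. The Ozaki-II scheme [1] uses them to approximate $AB$ for $A\in\mathbb R^{m\times k}$ and $B\in\mathbb R^{k\times n}$. It replaces the inputs by integer matrices and multiplies those modulo $N$ pairwise coprime integers with product $\mathcal P$. Each modulus requires one matrix multiplication and contributes one residue to every output entry.

Uchino, Ozaki, and Imamura [2] gave a deterministic error analysis of this scheme. For entries in $(-1,1)$, the conversion part of their bound is at most

$$
\sqrt{128}\,\frac{k^{3/2}}{\sqrt{\mathcal P-1}}+\frac{32k^2}{\mathcal P-1}. \tag{1}
$$

Thus the CRT reconstructs $\log_2\mathcal P$ bits per entry, of which roughly half are guaranteed to be useful. The CRT stage accepts any integer matrices, however, and their analysis concerns one particular choice. We ask how much of the loss remains under the best choice.

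Theorem 1 answers this question for the worst-case normwise error on real inputs, provided that the integer product lies in the CRT range. It gives the exponent of $\mathcal P$, the dependence on $k$, and the leading constant, for large $k$ and for $\mathcal P$ in the range stated in the abstract. With inner dimension $k$, the exponent $1/2$ is optimal. With inner dimension $dk$, the optimal exponent is $d/(d+1)$, for fractional as well as integer $d$.

The lower bound permits the integer matrices and the scaling vectors to depend arbitrarily on both inputs. It is also effective at practical sizes. For $k=8192$ and the moduli of [2], it shows, together with an explicit conversion, that an error below $2^{-53}$ on all real inputs requires exactly $16$, $12$, and $11$ moduli for $d=1$, $2$, and $3$.

### 1.2. Notation

The rows of $A$ are $a_i^T$, and the columns of $B$ are $b_j$. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_j$ for the closed unit ball of $\mathbb R^j$, and $\omega_j$ for its volume. Logarithms without a subscript are natural.

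The function $\mathrm{round}$ rounds to the nearest integer, with ties to even, and $\mathrm{mod}(x,\mathcal P):=x-\mathcal P\,\mathrm{round}(x/\mathcal P)$. These functions, absolute values, and inequalities act entrywise on matrices.

Throughout, $k'\ge k\ge2$ and $\mathcal P\ge2$ are integers, and

$$
d:=\frac{k'}{k},\qquad r:=k+k',\qquad
\mathcal E_*:=(1+d)\left(\frac{k}{\pi e\,\mathcal P}\right)^{d/(d+1)}.
$$

## 2. Related Work

### 2.1. Conversions and Upper Bounds

The conversion in [1, 2] scales the rows of $A$ and the columns of $B$ by powers of two and truncates the entries. Kawakami and Takahashi [3] improve the choice of scaling in the fast mode of the scheme. Brower, Caday, and Gunnels [4] select the precision from an accuracy requirement, and Caday [5] treats complex matrices. In these methods the conversion error retains the order $\mathcal P^{-1/2}$.

The Ozaki-I scheme [6] splits the inputs into slices, and products of low-order slices can be omitted. Kouya [7] combines such splitting with the Ozaki-II scheme to pass the precision limit of a single CRT pass. His method performs one reconstruction for each retained group of digits. Algorithm 1 below uses the same classical idea of a truncated product, arranged so that one reconstruction suffices. Our main contribution is the matching lower bound and the determination of the constant.

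### 2.2. Lower Bounds

The closest lower bounds are those of Mazumder, Calotoiu, and Hoefler [8]. They fix the truncation and bound the size of $\mathcal P$ and the number of low-precision products needed to recover the resulting integer product. Here the conversion itself is optimized.

Ordentlich and Polyanskiy [9] determine the optimal mean-square error for products of Gaussian matrices stored with a given number of bits, using nested lattices. Sao et al. [10] give a lower bound for dithered scalar quantization after transformations that preserve the product. Both works constrain the precision of the operands, whereas the CRT constrains the range of their product.

Our proof starts from an uncertainty principle of the Donoho–Stark type [11] and strengthens it to an inequality of Blaschke–Santaló type on $\mathbb Z^{k'}\times\mathbb R^k$. Bianchi and Kelly [12] earlier proved the classical Blaschke–Santaló inequality by Fourier analysis. Our optimal conversion is a cut-and-project construction in the sense of Meyer [13], and it relies on the covering theorem of Ordentlich, Regev, and Weiss [14].

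## 3. Ozaki-II Scheme with General Conversions

### 3.1. Definition of the Optimal Error

A *conversion* of $(A,B)$ consists of matrices $A'\in\mathbb Z^{m\times k'}$ and $B'\in\mathbb Z^{k'\times n}$ and vectors $s\in\mathbb R^m$ and $t\in\mathbb R^n$. The CRT stage and the inverse scaling return

$$
C:=\mathrm{diag}(s)\cdot\mathrm{mod}(A'B',\mathcal P)\cdot\mathrm{diag}(t).
$$

We take these operations to be exact, so that only the conversion error is measured.

The conversion is *admissible* if $2|A'B'|<\mathcal P$. In that case the CRT recovers $A'B'$. The condition $2|A'||B'|<\mathcal P$ imposed in [2] implies admissibility.

The conversion has *error at most* $\epsilon$ if

$$
|c_{ij}-a_i^Tb_j|\le\epsilon\,\|a_i\|\,\|b_j\|\qquad\text{for all } i,j.
$$

Let $\mathcal E=\mathcal E(k,k',\mathcal P)$ be the infimum of the numbers $\epsilon$ such that every real pair $(A,B)$, for all $m$ and $n$, has an admissible conversion with error at most $\epsilon$. Define $\mathcal E_{\mathrm{mod}}$ in the same way without requiring admissibility. Then $\mathcal E_{\mathrm{mod}}\le\mathcal E$, and $\mathcal E$ is nonincreasing in $\mathcal P$.

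### 3.2. An Explicit Conversion

The following conversion pairs the digits of a row with successively coarser roundings of a column. Zero rows and columns are assigned zero integer vectors and zero scales.

**Algorithm 1.** Let $d\ge1$ and $\beta\ge2$ be integers.

1. Set $\tau:=\sqrt k/2$ and $H:=\tau^2\beta^{d+1}$.
2. For every nonzero row of $A$ and column of $B$, denoted by $x$, compute
$$
x^{(h)}:=\mathrm{round}\bigl(\tau\beta^h x/\|x\|\bigr),\qquad 1\le h\le d.
$$
3. Form row $i$ of $A'$ by concatenating
$$
a_i^{(1)},\quad a_i^{(2)}-\beta a_i^{(1)},\quad\dots,\quad a_i^{(d)}-\beta a_i^{(d-1)}.
$$
4. Form column $j$ of $B'$ by concatenating $b_j^{(d)},b_j^{(d-1)},\dots,b_j^{(1)}$.
5. Set $s_i:=\|a_i\|/\sqrt H$ and $t_j:=\|b_j\|/\sqrt H$.

For $d=1$, this is scaling by the Euclidean norm followed by rounding to nearest.

## 4. Theoretical Results

**Theorem 1 (Optimal error).** *Let $k\to\infty$, with $d\ge1$ bounded, $\log\mathcal P=o(k)$, and $\mathcal P/k^{(d+3)/2}\to\infty$. Then*

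$$
\mathcal E(k,k',\mathcal P)=(1+o(1))\,\mathcal E_*.
$$

To state the nonasymptotic lower bound, define

$$
\zeta:=(10k\mathcal P\log\mathcal P)^{-2/k},\qquad
\kappa(z,\epsilon):=(5k)^{-1/r}\left(\frac{z}{1+1/k}-\epsilon\right),
$$

$$
\chi(\sigma):=\sigma+\frac{\sigma}{1-\sigma}\log\frac{e^2}{2\sigma}.
$$

The factors $\zeta$ and $\kappa(\zeta,\epsilon)$ are close to $1$ when $k$ is much larger than $\log\mathcal P$ and $\epsilon$ is small. Also, $\chi(\sigma)\to0$ as $\sigma\to0$.

**Theorem 2 (Lower bound).** *Let $1/\mathcal P\le\epsilon\le\min\{1/(8\sqrt k),\,\zeta/6\}$.*

*(a) Let $0<\sigma\le1/2$ satisfy $3\sigma^3\epsilon\mathcal P\ge2r^{3/2}$. If $\mathcal E<\epsilon$, then*

$$
\epsilon\ge e^{-\chi(\sigma)}\,\kappa(\zeta,\epsilon)\,\mathcal E_*. \tag{2}
$$

*(b) Let $p$ be the largest prime factor of $\mathcal P$. If $\mathcal E_{\mathrm{mod}}<\epsilon$, then*

$$
\epsilon\ge\frac{2}{pr}\,\kappa(\zeta,\epsilon)\,\mathcal E_*.
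$$

For INT8 moduli we have $p<256$. Part (b) then shows that allowing the integer product to wrap around weakens the lower bound by a factor of at most $O(r)$.

**Theorem 3 (Error of Algorithm 1).** *Let $d\ge1$ and $\beta\ge2$ be integers with $k\beta^d(\beta+7)\le2\mathcal P$. Then Algorithm 1 satisfies $2|A'||B'|<\mathcal P$ and has error at most*

$$
(1+d)(1+1/\beta)\,\beta^{-d}. \tag{3}
$$

*If $d$ is fixed, $\mathcal P/k\to\infty$, and $\beta$ is as large as possible, then (3) equals $(1+o(1))(\pi e/2)^{d/(d+1)}\mathcal E_*$.*

The factor $(\pi e/2)^{d/(d+1)}$ is less than $2^{1.05}$ for $d=1$ and less than $2^{2.1}$ for all $d$. The next result uses the normalization of (1).

**Theorem 4 (Bounded entries).** *Let $k'=k\to\infty$, with $\log\mathcal P=o(k)$ and $\mathcal P/k^3\to\infty$. For all sufficiently large $k$, there are real matrices $A$ and $B$ with entries in $(-1,1)$ for which every admissible conversion satisfies*

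$$
\max_{i,j}|(AB-C)_{ij}|>0.16\,k^{3/2}\mathcal P^{-1/2}.
$$

In this regime, no admissible conversion of inner dimension $k$ improves (1) by a factor of $71$.

The proofs use four lemmas. In the first three, $X,Y\subset\mathcal B_k$ are Borel sets of positive volume, $u:X\to\mathbb Z^{k'}$ and $v:Y\to\mathbb Z^{k'}$ are Borel maps, and $H>0$. For such data, put

$$
Q(a,b):=u(a)^Tv(b)-Ha^Tb,\qquad
W:=\bigl(H^k\,\mathrm{vol}\,X\;\mathrm{vol}\,Y\bigr)^{1/r}.
$$

Expectations are taken over independent uniform points $a\in X$ and $b\in Y$.

**Lemma 1 (Reduction to a common scale).** *Let $\Omega\subset\mathcal B_k$ be a Borel set, let $z:=\zeta\,(\mathrm{vol}\,\Omega/\omega_k)^{2/k}$, and let $1/\mathcal P\le\epsilon\le z/6$. Assume the following.*

- *There is $b_0\in\Omega$ such that $|a^Tb_0|\ge2\epsilon$ for all $a$ in a subset of $\Omega$ with at least half its volume.*
- *There is $\epsilon_0<\epsilon$ such that every pair $(A,A^T)$ with the rows of $A$ in $\Omega$ has a conversion with $|AA^T-C|\le\epsilon_0$.*

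*Then there are data $X,Y,u,v,H$, a number $\eta\in[\epsilon\mathcal P/4,\ \mathcal P/6]$, and an integer-valued function $M(a,b)\equiv u(a)^Tv(b)\pmod{\mathcal P}$ such that*

$$
|M(a,b)-Ha^Tb|\le\eta\ \text{ on }X\times Y,\qquad
\frac{rW}{2\pi e}\ge\frac{\kappa(z,\epsilon)\,\mathcal E_*}{\epsilon}\,\eta. \tag{4}
$$

*If the conversions in the second assumption are admissible, we can take $M(a,b)=u(a)^Tv(b)$.*

**Lemma 2 (Fourier bound).** *Let $q\ge1$ be an integer, and let $f:X\to\mathcal B_j$ and $g:Y\to\mathcal B_j$ be Borel maps for some $j\ge1$. Then*

$$
\left|\mathbb E\left[f(a)^Tg(b)\,e^{2\pi\mathrm i Q(a,b)/q}\right]\right|\le(q/W)^{r/2}.
$$

**Lemma 3 (Volume inequality).** *Let $0<\sigma\le1/2$ and $\eta\ge r^{3/2}/(2\pi\sigma^3)$. If $|Q|\le\eta$ on $X\times Y$, then*

$$
\eta\ge e^{-\chi(\sigma)}\,\frac{rW}{2\pi e}.
$$

**Lemma 4 (Rounding to dual lattices).** *There are absolute constants $c_0,k_0>0$ with the following property. Let $k'\ge k\ge k_0$ and $H>0$, and define $\beta>0$ by*

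$$
\beta^{d+1}=\frac{2\pi eH}{k}\,(5c_0k'^3)^{-2/k'}.
$$

*Then there are maps $u,v:\mathcal B_k\to\mathbb Z^{k'}$ such that, for all $a,b\in\mathcal B_k$,*

$$
|u(a)^Tv(b)-Ha^Tb|\le\bigl((1+d)\beta^{-d}+\beta^{-2d}\bigr)H.
$$

## 5. Proofs

### 5.1. Properties

Stirling's formula and the log-convexity of the gamma function give

$$
\frac1{5j}\left(\frac{2\pi e}{j}\right)^j\le\omega_j^2\le\left(\frac{2\pi e}{j}\right)^j\quad(j\ge1),
\qquad \omega_{k-1}\le\sqrt k\,\omega_k. \tag{5}
$$

We also use four published results.

**(P1) Blaschke–Santaló inequality [15].** If $K\subset\mathbb R^j$ is an origin-symmetric convex body with polar $K^\circ$, then $\mathrm{vol}\,K\;\mathrm{vol}\,K^\circ\le\omega_j^2$.

**(P2) John's theorem [15].** A real normed space $(V,\|\cdot\|_V)$ of dimension at most $r$ has a Euclidean norm $\|\cdot\|_E$ with $\|f\|_V\le\|f\|_E\le\sqrt r\,\|f\|_V$.

**(P3) Poisson inequality [16, Chapter II].** If $G\not\equiv0$ is entire and bounded in the upper half-plane, then, for $R>0$,

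$$
\log|G(\mathrm iR)|\le\frac1\pi\int_{\mathbb R}\frac{R\log|G(y)|}{R^2+y^2}\,dy.
$$

**(P4) Lattice coverings [14, Theorem 1.2].** There are absolute constants $c_0,k_0$ with the following property. Let $j\ge k_0$, and let $K\subset\mathbb R^j$ be an origin-symmetric convex body of volume at least $c_0j^2$. Then a Haar–Siegel random lattice $\Lambda$ of covolume one satisfies $\Lambda+K=\mathbb R^j$ with probability greater than $1/2$.

The Haar–Siegel measure is invariant under passage to the dual lattice $\Lambda^*$ [14, Section 1.1]. Hence some $\Lambda$ in (P4) satisfies both $\Lambda+K=\mathbb R^j$ and $\Lambda^*+K=\mathbb R^j$.

### 5.2. Proof of Lemma 1

Choose finitely many points of $\Omega$ such that every point of $\Omega$ is within distance $(\epsilon-\epsilon_0)/2$ of one of them. Let these points be the rows of $A$, and take a conversion of $(A,A^T)$ as in the second assumption. Since $\mathrm{mod}(\cdot,\mathcal P)$ is odd, we may change signs so that $s,t\ge0$.

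Give each point of $\Omega$ the integer vectors and scales of its nearest chosen point, breaking ties by index. This defines Borel maps $u,v,s,t$ on $\Omega$. With $M(a,b):=\mathrm{mod}(u(a)^Tv(b),\mathcal P)$, we have

$$
|s(a)t(b)M(a,b)-a^Tb|\le\epsilon\qquad(a,b\in\Omega). \tag{6}
$$

We first make the scales nearly constant. If $|a^Tb_0|\ge2\epsilon$, then (6) gives $\epsilon\le s(a)t(b_0)|M(a,b_0)|\le2$. In particular $1\le|M(a,b_0)|\le\mathcal P/2$, and so

$$
2\epsilon/\mathcal P\le s(a)t(b_0)\le2.
$$

On at least half of $\Omega$, therefore, $\log s(a)$ lies in an interval of length $\log(\mathcal P/\epsilon)\le2\log\mathcal P$. Cover this interval by at most $5k\mathcal P\log\mathcal P$ intervals of length $\epsilon/(2k)$. One of them yields a Borel set $X\subset\Omega$ and a number $s_0>0$ with

$$
s_0\le s(a)\le e^{\epsilon/(2k)}s_0\ \text{ on }X,\qquad
\mathrm{vol}\,X\ge\frac{\mathrm{vol}\,\Omega}{10k\mathcal P\log\mathcal P}=z^{k/2}\omega_k.
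$$

The same argument for $t$ yields $Y$ and $t_0$.

Put $H:=1/(s_0t_0)$ and $\epsilon':=(1+1/k)\epsilon$. On $X\times Y$, the ratio $\vartheta:=s_0t_0/(s(a)t(b))$ lies in $[1-\epsilon/k,1]$. Thus (6) gives

$$
|M(a,b)/H-a^Tb|\le\vartheta\epsilon+(1-\vartheta)|a^Tb|\le\epsilon'. \tag{7}
$$

Next we bound $H$. Let $\lambda:=\sup_{X\times Y}|a^Tb|$, and let $K$ be the closed convex hull of $X\cup(-X)$. Since $Y\subset\lambda K^\circ$, (P1) implies

$$
z^k\omega_k^2\le\mathrm{vol}\,X\;\mathrm{vol}\,Y\le\lambda^k\omega_k^2.
$$

Hence $\lambda\ge z$. From (7) and $|M|\le\mathcal P/2$, we obtain

$$
H\le H_0:=\frac{\mathcal P}{2(z-\epsilon')}.
$$

Multiply $u$, $M$, and $H$ by the positive integer $\lfloor H_0/H\rfloor$. This preserves (7) and the congruence $M\equiv u^Tv$. In the admissible case it also preserves the equality $M=u^Tv$. We now have $H_0/2\le H\le H_0$.

Put $\eta:=\epsilon'H$. Since $4\epsilon'\le z\le1$, we have $\epsilon\mathcal P/4\le\eta\le\mathcal P/6$. Finally, by (5),

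$$
\begin{aligned}
\frac{rW}{2\pi eH}
&\ge\frac{r}{2\pi e}\,z^{k/r}\omega_k^{2/r}H_0^{-k'/r}\\
&\ge(5k)^{-1/r}(z-\epsilon')\,\frac{r}{2\pi e}\left(\frac{2\pi e}{k}\right)^{k/r}\left(\frac2{\mathcal P}\right)^{k'/r}\\
&=(5k)^{-1/r}(z-\epsilon')\,\mathcal E_*.
\end{aligned}
$$

Multiplying by $H=\eta/\epsilon'$ proves (4). ∎

### 5.3. Proof of Lemma 2

Give $\Gamma:=(\mathbb Z/q\mathbb Z)^{k'}\times\mathbb R^k$ the product of counting measure and Lebesgue measure. By Plancherel's theorem, the kernel

$$
q^{-r/2}H^{k/2}\exp\bigl(2\pi\mathrm i\,(x^Ty-Ha^Tb)/q\bigr),\qquad(x,a),(y,b)\in\Gamma,
$$

defines a unitary operator on $L^2(\Gamma)$.

For a coordinate $f_h$ of $f$, consider the function on $\Gamma$ that equals $f_h(a)$ at $(u(a)\bmod q,\ a)$ for $a\in X$ and vanishes elsewhere. Its norm is $\|f_h\|_{L^2(X)}$. Define a function from $g_h$ and $v$ in the same way. Unitarity gives

$$
\left|\int_X\int_Y f_h(a)g_h(b)\,e^{2\pi\mathrm iQ(a,b)/q}\,db\,da\right|
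\le q^{r/2}H^{-k/2}\|f_h\|_{L^2(X)}\|g_h\|_{L^2(Y)}.
$$

By the Cauchy–Schwarz inequality, the sum over $h$ of the products of these norms is at most $(\mathrm{vol}\,X\;\mathrm{vol}\,Y)^{1/2}$. Summing and dividing by $\mathrm{vol}\,X\;\mathrm{vol}\,Y$ proves the lemma. ∎

### 5.4. Proof of Lemma 3

Define $F(x):=\mathbb E\cos(xQ/\eta)$. This function is even and entire, with $F(0)=1$ and $|F(x)|\le e^{|\mathrm{Im}\,x|}$. Lemma 2 bounds it at the points $2\pi\eta/q$. We extend that bound to an interval and then compare it with the value at zero.

*Step 1: factorization of $Q$.* The functions $Q(a,\cdot)$ on $Y$ span a space $V$ of dimension at most $r$. Apply (P2) to the supremum norm on $V$. In the resulting Euclidean norm, $Q(a,\cdot)$ has norm at most $\eta\sqrt r$, and evaluation at any $b\in Y$ is a functional of norm at most $1$. Taking orthonormal coordinates gives maps $\phi:X\to\mathcal B_r$ and $\psi:Y\to\mathcal B_r$ such that

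$$
Q(a,b)=\eta\sqrt r\,\phi(a)^T\psi(b).
$$

These maps are Borel, because their coordinates are finite linear combinations of functions $Q(\cdot,b)$ and $Q(a,\cdot)$, respectively.

*Step 2: decay on an interval.* Put $R:=r/2$ and $L:=2\pi\eta\ge r^{3/2}/\sigma^3$. Let $0<x\le R/\sigma$. Then $q:=\lfloor L/x\rfloor\ge1$, and $\delta:=L/q-x$ satisfies

$$
0\le\delta\le\frac{L}{q(q+1)}\le\frac{2L}{(q+1)^2}\le\frac{2x^2}{L}\le\frac{\sigma\sqrt r}{2}.
$$

We have the uniformly convergent expansion

$$
e^{\mathrm ixQ/\eta}=e^{2\pi\mathrm iQ/q}\sum_{j=0}^\infty\frac{(-\mathrm i\delta\sqrt r)^j}{j!}\,(\phi^{\otimes j})^T\psi^{\otimes j}.
$$

The tensor powers have norm at most $1$, so Lemma 2 applies to each term. It follows that

$$
|F(x)|\le e^{\delta\sqrt r}\left(\frac qW\right)^{R}
\le\left(\frac{e^\sigma L}{xW}\right)^{R}\qquad(0<x\le R/\sigma). \tag{8}
$$

*Step 3: comparison with $F(0)$.* Since $F$ is even,

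$$
G(w):=e^{\mathrm iw}F\bigl(\sqrt{R^2+w^2}\bigr)
$$

is entire. If $x^2=R^2+w^2$, then

$$
2(\mathrm{Im}\,x)^2=|x^2|-\mathrm{Re}\,x^2\le|w^2|-\mathrm{Re}\,w^2=2(\mathrm{Im}\,w)^2.
$$

Thus $|G|\le1$ in the upper half-plane. Moreover, $G(\mathrm iR)=e^{-R}$. Apply (P3), use the symmetry of $|G|$ on the real axis, and substitute $y=R\cot(\pi\theta/2)$. This gives

$$
-R\le\int_0^1\log\left|F\left(\frac{R}{\sin(\pi\theta/2)}\right)\right|d\theta.
$$

The integrand is nonpositive, so we may discard the interval $(0,\sigma)$. On the remaining interval, (8) applies because $\sin(\pi\theta/2)\ge\theta$. With $\xi:=2\pi\eta e^\sigma/(rW)$, we obtain

$$
-1\le(1-\sigma)\log\xi+\int_\sigma^1\log\bigl(2\sin(\pi\theta/2)\bigr)\,d\theta.
$$

The integral of $\log(2\sin(\pi\theta/2))$ over $(0,1)$ is zero. The last integral is therefore at most

$$
-\int_0^\sigma\log(2\theta)\,d\theta=\sigma\log\frac{e}{2\sigma}.
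$$

Consequently,

$$
\log\xi\ge-1-\frac{\sigma}{1-\sigma}\log\frac{e^2}{2\sigma}.
$$

Substituting the definition of $\xi$ proves the lemma. ∎

### 5.5. Proof of Lemma 4

Put $\rho_1:=\sqrt H\,\beta^{-d}$ and $\rho_2:=\sqrt{(d-1)H\beta^{-d}}$, and let

$$
K:=\rho_1\mathcal B_k\times\rho_2\mathcal B_{k'-k}.
$$

The second factor is omitted when $k'=k$. Using (5) and $k'-k=(d-1)k$, we find

$$
\mathrm{vol}\,K\ge\frac1{5k'}\left(\frac{2\pi eH}{k}\right)^{k'/2}\beta^{-dk-d(k'-k)/2}
=\frac1{5k'}\left(\frac{2\pi eH}{k\beta^{d+1}}\right)^{k'/2}=c_0k'^2.
$$

By (P4), there is a lattice $\Lambda=T\mathbb Z^{k'}$ such that $\Lambda+K=\Lambda^*+K=\mathbb R^{k'}$, where $\Lambda^*=T^{-T}\mathbb Z^{k'}$. For each $a\in\mathcal B_k$, and separately for each $b\in\mathcal B_k$, choose

$$
x=(\sqrt H\,a+x_1,\ x_2)\in\Lambda,\qquad
y=(\sqrt H\,b+y_1,\ y_2)\in\Lambda^*
$$

with $(x_1,x_2),(y_1,y_2)\in K$. The vectors $u(a):=T^{-1}x$ and $v(b):=T^Ty$ are integral, and $u(a)^Tv(b)=x^Ty$. Hence

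$$
|u(a)^Tv(b)-Ha^Tb|\le2\sqrt H\rho_1+\rho_1^2+\rho_2^2
=\bigl((1+d)\beta^{-d}+\beta^{-2d}\bigr)H.\qquad∎
$$

### 5.6. Proof of Theorem 2

Apply Lemma 1 with $\Omega=\mathcal B_k$ and $b_0=(1,0,\dots,0)^T$, so that $z=\zeta$. By (5), the part of $\mathcal B_k$ on which $|a^Tb_0|<2\epsilon$ has volume at most $4\epsilon\omega_{k-1}\le\omega_k/2$. This verifies the first assumption. The second follows from $\mathcal E<\epsilon$ in part (a) and from $\mathcal E_{\mathrm{mod}}<\epsilon$ in part (b).

For (a), we have $M=u^Tv$, and so $|Q|\le\eta$. Also,

$$
\eta\ge\frac{\epsilon\mathcal P}4\ge\frac{r^{3/2}}{6\sigma^3}\ge\frac{r^{3/2}}{2\pi\sigma^3}.
$$

Lemma 3 and (4) now give (2).

For (b), we have $1<6\eta\le\mathcal P$. Let $q$ be the least divisor of $\mathcal P$ with $q\ge6\eta$. Dividing $q$ by one of its prime factors gives a divisor below $6\eta$, so $q<6p\eta$.

Since $q$ divides $\mathcal P$, we have $e^{2\pi\mathrm iQ/q}=e^{2\pi\mathrm i(M-Ha^Tb)/q}$. The real part of this number is at least $1/2$. Lemma 2 with $f=g=1$ gives $q\ge4^{-1/r}W\ge W/\sqrt2$. Therefore

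$$
\eta\ge\frac{W}{6\sqrt2\,p}\ge\frac2{pr}\cdot\frac{rW}{2\pi e},
$$

and (4) completes the proof. ∎

### 5.7. Proof of Theorem 1

The assumptions imply

$$
\zeta\to1,\qquad \sqrt k\,\mathcal E_*\to0,\qquad \mathcal E_*\mathcal P/r^{3/2}\to\infty.
$$

Fix $0<c<1$, and choose $\sigma\in(0,1/2]$ with $e^{-\chi(\sigma)}>c$. For large $k$, the number $\epsilon:=c\,\mathcal E_*$ satisfies the size conditions of Theorem 2(a), and $\kappa(\zeta,\epsilon)\to1$. Inequality (2) is then false for large $k$. Hence $\mathcal E\ge c\,\mathcal E_*$.

For the upper bound, apply Lemma 4 with $H:=(1-k^{-1/2})\mathcal P/2$. Then

$$
(1+d)\beta^{-d}+\beta^{-2d}=(1+o(1))\,\mathcal E_*=o(k^{-1/2}).
$$

In particular, $|u(a)^Tv(b)|\le(1+o(k^{-1/2}))H<\mathcal P/2$ for large $k$. Take $u(a_i/\|a_i\|)$ as row $i$ of $A'$ and $v(b_j/\|b_j\|)$ as column $j$ of $B'$. Set $s_i:=\|a_i\|/\sqrt H$ and $t_j:=\|b_j\|/\sqrt H$, and treat zero vectors as in Section 3.2. This conversion is admissible and has error at most $(1+o(1))\mathcal E_*$. ∎

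### 5.8. Proof of Theorem 3

By homogeneity, it suffices to consider a unit row $a$ and a unit column $b$. Let $u$ and $v$ be their integer vectors. Put $\hat a_0:=0$ and $\hat a_h:=a^{(h)}/(\tau\beta^h)$, and define $\hat b_h$ likewise. Rounding changes a vector by at most $\sqrt k/2=\tau$. Therefore

$$
\|a-\hat a_h\|\le\beta^{-h},\qquad\|b-\hat b_h\|\le\beta^{-h}\qquad(0\le h\le d).
$$

Thus $\Delta_h:=\hat a_h-\hat a_{h-1}$ has norm at most $(1+1/\beta)\beta^{1-h}$. The $h$-th blocks of $u$ and $v$ are $\tau\beta^h\Delta_h$ and $\tau\beta^{d+1-h}\hat b_{d+1-h}$. It follows that

$$
a^Tb-\frac{u^Tv}{H}=(a-\hat a_d)^Tb+\sum_{h=1}^d\Delta_h^T(b-\hat b_{d+1-h}).
$$

Each of the $d+1$ terms has absolute value at most $(1+1/\beta)\beta^{-d}$, which proves (3). In addition,

$$
\frac{|u|^T|v|}{H}\le\sum_{h=1}^d\|\Delta_h\|\,\|\hat b_{d+1-h}\|
<\frac{(1+1/\beta)^2}{1-1/\beta}\le1+\frac7\beta.
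$$

Hence $2|u|^T|v|<k\beta^d(\beta+7)/2\le\mathcal P$. The largest permitted $\beta$ is $(1+o(1))(2\mathcal P/k)^{1/(d+1)}$, which gives the last assertion. ∎

### 5.9. Proof of Theorem 4

Fix $c$ with $0.16<c<4(\pi e)^{-3/2}=0.1602\ldots$, and put

$$
\Omega:=(-k^{-1/2},k^{-1/2})^k,\qquad
\epsilon_0:=0.16\sqrt{k/\mathcal P},\qquad
\epsilon:=c\sqrt{k/\mathcal P}.
$$

Suppose that the assertion fails for arbitrarily large $k$. Dividing both inputs by $\sqrt k$ gives the second assumption of Lemma 1, with admissible conversions. The first holds with $b_0=(1/(2\sqrt k),0,\dots,0)^T$, because $\epsilon=o(1/k)$. By (5), $z\ge2\zeta/(\pi e)$, so $1/\mathcal P\le\epsilon\le z/6$ for large $k$.

Since $\epsilon\mathcal P/r^{3/2}\to\infty$, Lemma 3 applies for every fixed $\sigma\in(0,1/2]$. Together with (4), it yields

$$
c\sqrt{k/\mathcal P}\ge e^{-\chi(\sigma)}\left(\frac2{\pi e}-o(1)\right)\cdot2\sqrt{\frac{k}{\pi e\,\mathcal P}}.
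$$

For small $\sigma$, this contradicts the choice of $c$. ∎

## 6. Discussion

Let $\mathcal P_N$ be the product of the first $N$ moduli in the list of [2], which begins

$$
256,\ 255,\ 253,\ 251,\ 247,\ 241,\ 239,\ 233,\ 229,\ 227,\ 223,\ 217,\ 211,\ 199,\ 197,\ 193.
$$

Table 1 evaluates our bounds for $\epsilon=2^{-53}$ and $k=8192$, the inner dimension of the experiments in [2]. With $N$ moduli, the bound (3) is below $\epsilon$. With $N-1$ moduli, the size conditions of Theorem 2(a) hold and the right-hand side of (2) exceeds $\epsilon$, so $\mathcal E\ge\epsilon$. In all three cases, Algorithm 1 therefore uses the least $N$ possible for an admissible conversion.

**Table 1.** Least $N$ with $\mathcal E(8192,\,8192d,\,\mathcal P_N)<2^{-53}$.

| $d$ | $N$ | $\log_2\mathcal P_N$ | Bound (3) for $\mathcal P_N$ | $\log_2\mathcal P_{N-1}$ | $\sigma$ | Right-hand side of (2) for $\mathcal P_{N-1}$ |
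|---|---|---|---|---|---|---|
| 1 | 16 | 125.376 | $<2^{-55.6}$ | 117.783 | $2^{-12}$ | $>2^{-52.98}$ |
| 2 | 12 | 94.803 | $<2^{-53.6}$ | 87.042 | $1/8$ | $>2^{-50.75}$ |
| 3 | 11 | 87.042 | $<2^{-54.2}$ | 79.241 | $3/8$ | $>2^{-52.55}$ |

A larger inner dimension also raises the precision available from one reconstruction. The full list of 49 moduli has $\log_2\mathcal P\approx341.88$. For $k=8192$ and $d=1$, Theorem 2(a) with $\sigma=2^{-12}$ gives $\mathcal E\ge2^{-166}$. With the same moduli and $d=3$, Algorithm 1 has error below $2^{-245}$.

The saving is in the number of residues per output entry. The INT8 work is proportional to $dN$, which equals $16$, $24$, and $33$ in Table 1. Conversions with $d>1$ are therefore of interest when storing and reconstructing the outputs dominates the cost. We have not measured running times. The conversion in Lemma 4 establishes the optimal constant, but we give no efficient way to compute it.

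The lower bounds concern the worst case, and the matrices in their proofs have very many rows and columns. For a deterministic rule that converts each row and each column separately, they already yield a single inner product with large error. They do not bound the error on typical inputs or the expected error of a randomized rule on a fixed small input.

Our inputs are also arbitrary real matrices. Rounding them to double precision changes the normalized product by up to about $2^{-52}$. Lower bounds well above that level carry over to double-precision inputs with this additive loss, while Table 1 is a statement about real inputs.

## 7. Conclusion

For large $k$ and $\mathcal P$ in the range of Theorem 1, we determined the optimal worst-case normwise error of admissible Ozaki-II conversions, including its leading constant. With the inner dimension unchanged, rounding to nearest loses only about one bit. Multiplying the inner dimension by $d$ raises the optimal exponent of $\mathcal P$ from $1/2$ to $d/(d+1)$.

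Two questions remain open here. One is whether the same constant holds when the integer product may wrap around, where Theorem 2(b) loses a factor of order $pr$. The other is whether a nonlinear map from the reconstructed integer to the output can improve the exponent.
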